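\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage{array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\avg}[1]{\mathbb E_N\!\left[#1\right]}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\nv}{\mathbf n}
\newcommand{\ee}{\mathrm e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\begin{document}
\title{Logarithmically Many Harmonic Moments Steer a Uniform Swarm Between Analytic Ball-Like Silhouettes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that moment feedback can reproduce a silhouette exponentially more accurately than the moment values alone guarantee. Matching all spatial moments through order $K$ can leave a large swarm at distance of order $1/K$ from its target. We regulate only the harmonic moments, $2K$ numbers in the plane, with gain $k+d$ at order $k$ in dimension $d\ge2$ and an explicit activation schedule. Suppose that $N$ agents start within transport distance $h$ of the uniform distribution on an unknown domain, and that this domain and the target have analytic outlines, have equal volumes, and are strictly star-shaped about the origin. For large $K$, up to a fixed power of $1/h$, the swarm converges exponentially to within $O(K^{4d+6}h+\ee^{-cK})$ of the uniform distribution on the target. The two shapes need not be close. The convergence rate, and the factor by which inter-agent distances can change, are independent of $K$ and $N$. A staged controller removes the star-shapedness and volume conditions for analytic images of a ball, which include all planar domains bounded by an analytic Jordan curve. From independent uniform positions in such a domain, $O(\log^{d-1}N)$ regulated moments reach the optimal resolution $N^{-1/d}$ up to logarithmic factors, with probability tending to one. In the star-shaped case, no continuous description of the target by asymptotically fewer numbers can do so, and a high-gain distributed law with fast consensus approximates the motion with one transmitted scalar per regulated moment.
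\end{abstract}
\begin{IEEEkeywords}
Swarm robotics, formation control, moment control, harmonic moments, Hele-Shaw flow, distributed estimation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{oment} control replaces a picture by a short list of averages and asks a swarm to match that list. The list carries no agent labels and can be estimated by consensus. The user, however, cares about the picture. The basic question is therefore how many moments must be regulated, and in what way, for the agents to fill a prescribed outline evenly and without crowding.

\begin{table*}[t]
\caption{Guarantees for high-order moment control, with moment counts for the plane}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{@{}*{5}{>{\raggedright\arraybackslash}X}@{}}
\toprule
Approach & Regulated moments & Initial configurations & Distance to the silhouette & Inter-agent distances\\
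\midrule
Image moments \cite{liu} & About $K^2/2$ & Near a full-rank solution & Not analyzed & Avoidance filter in experiments\\
\addlinespace
Projected moments \cite{chen} & About $K^2/2$ & Near a regular solution & Not analyzed & Stay nonzero\\
\addlinespace
Harmonic moments (Theorems~\ref{thm:main} and \ref{thm:general}) & $2K$ & Within $h$ of a uniform analytic patch, star-shaped or ball-like & $\mathrm{poly}(K)\,h+O(\ee^{-cK})$ for targets of the same class & Change by a factor bounded independently of $K$ and $N$\\
\bottomrule
\end{tabularx}
\end{table*}

Other approaches avoid this question by using more information. Assignment methods give each robot its own goal \cite{turpin}, and density methods feed back a density field or its samples \cite{krishnan,cai}. Emerick et al.\ \cite{emerick} show that purely pointwise density feedback must rely on mixing for exponential stabilization.

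Moment-based designs began with the first two orders \cite{belta,yang}. Liu et al.\ \cite{liu} descend a weighted error in the image moments, with weights found by experiment. Chen and Garcia de Marina \cite{chen}, whose work is our starting point, orthogonalize the velocities in the empirical inner product of the swarm. Their corrections leave lower orders untouched and converge locally exponentially. The guarantees in \cite{liu,chen} concern the moment error near a solution at fixed $K$ and $N$, and resemblance to the image is assessed empirically (Table~\ref{tab:comparison}). Among the questions left open in \cite{chen} are nonlocal convergence, inter-agent separation, gains and activation schedules at high orders, and compact moment sets.

A guarantee about the picture faces three obstacles. First, the specification is weak: all moments through order $K$ can be correct while the swarm is at distance of order $1/K$ from the silhouette (Proposition~\ref{prop:weak}). Second, the route through moment space matters. If all moment errors decay at one common rate, some inter-agent distances are distorted without bound as $K$ and $N$ grow (Proposition~\ref{prop:equal}). Third, the Lipschitz bound for the feedback grows like a power of $K$, so a direct perturbation estimate loses the exponential of that power.

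This paper overcomes these obstacles for swarms that start nearly uniformly distributed on a domain with an analytic outline. We regulate only the averages of harmonic polynomials. Their gradients are divergence free, so the motion preserves density and only the outline has to be controlled. We give gains and a schedule for which the moments are, at every instant, those of a smooth intermediate shape. We then prove that the finite swarm follows this shape with only polynomial amplification of errors.

Theorem~\ref{thm:main} treats analytic star-shaped domains of equal volume, and Theorem~\ref{thm:general} treats analytic images of a ball. In both, a sufficiently fine swarm reaches accuracy $\varepsilon$ with $O(\log^{d-1}(1/\varepsilon))$ regulated moments and bounded distortion of all distances. A guarantee based on moment values alone would need at least of order $\varepsilon^{-d}$ moments. Theorem~\ref{thm:lower} shows that the logarithmic count is optimal in the star-shaped class. The results are asymptotic, and their constants are not explicit.

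The construction draws on potential theory. Harmonic moments entered Hele-Shaw flow with Richardson \cite{richardson}, serve as local coordinates for planar domains \cite{ross}, and determine star-shaped domains by Novikov's theorem \cite{isakov}. Our intermediate shapes are Diaconis--Fulton smash sums \cite{levine}, a type of quadrature domain \cite{sakai}. Preservation of star-shapedness under Hele-Shaw injection is classical \cite{dibenedetto,gpv}. We also borrow the parameter trick for analyticity \cite{angenent} and Strang's principle that high-order consistency and linearized stability imply convergence \cite{strang}. The contribution here is the feedback law and the analysis of its finite-order, finite-agent closed loop.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:control} constructs and analyzes the controllers, Section~\ref{sec:distributed} gives a distributed version, Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

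\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notation}
Fix $d\ge2$, and let $\Ball$ and $\Sph$ be the open unit ball and the unit sphere of $\R^d$. A configuration $p=(p_1,\ldots,p_N)$ has empirical measure $\mu_p\coloneqq N^{-1}\sum_i\delta_{p_i}$, and $\avg{f(p)}\coloneqq\int f\,d\mu_p$. A bounded domain $\Omega$ has volume $|\Omega|$, outer normal $\nv$, uniform probability measure $\nu_\Omega$, and closed $\rho$-neighborhood $\Omega^\rho$.

The $\infty$-Wasserstein distance $W(\mu,\nu)$ is the least $h$ for which there are random vectors $P\sim\mu$ and $X\sim\nu$ with $|P-X|\le h$ almost surely. Thus $W(\mu_p,\nu_\Omega)\le h$ means that the mass of $\Omega$ can be split into $N$ equal shares, each within distance $h$ of its own agent. In particular, every agent is within $h$ of $\Omega$ and every point of $\Omega$ is within $h$ of an agent. Comparing volumes gives $W(\mu_p,\nu_\Omega)\ge(|\Omega|/N|\Ball|)^{1/d}$ for every $p$.

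\subsection{Analytic silhouettes}
Let $M\ge2$. A function on a compact subset of a Euclidean space is \emph{$M$-analytic} if it is the restriction of a holomorphic function bounded by $M$ on the complex $1/M$-neighborhood of that set. For $R:\Sph\to(0,\infty)$, put $D_R\coloneqq\{r\theta:\theta\in\Sph,\ 0\le r<R(\theta)\}$.

\begin{defn}[Shape classes]\label{def:shapes}
An \emph{$M$-embedding} is an $M$-analytic map $F$ into $\R^d$ with $|F(x)-F(y)|\ge|x-y|/M$.
\begin{itemize}
\item[(i)] The \emph{star-shaped class} $\mathcal S_M$ consists of the domains $D_R$ with $R$ $M$-analytic and $R\ge1/M$.
\item[(ii)] The \emph{ball-like class} $\mathcal B_M$ consists of the domains $F(\Ball)$ with $F$ an $M$-embedding of $\overline\Ball$.
\item[(iii)] An \emph{$M$-deformation} is a family $(\Omega_s)_{0\le s\le1}$ of bounded domains of equal volume with $\partial\Omega_s=F(s,\Sph)$, where $F$ is $M$-analytic on $[0,1]\times\Sph$ and each $F(s,\cdot)$ is an $M$-embedding.
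\end{itemize}
\end{defn}

By Montel's theorem, the admissible maps $R$ and $F$ form compact sets under uniform convergence, which on these sets implies convergence of all derivatives. By the Riemann mapping theorem and reflection, every planar domain bounded by a regular analytic Jordan curve lies in some $\mathcal B_M$.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $M$ and may change from line to line. The same dependence applies to $c_0$, $\rho$, $M'$, and $M''$.

\subsection{From spatial moments to harmonic moments}
Let $\mathcal P_K$ be the space of real polynomials of degree at most $K$ that vanish at the origin, and let $\mathcal H_K\subset\mathcal P_K$ be its harmonic subspace. The dimension
\begin{equation*}
 n_K\coloneqq\dim\mathcal H_K=\binom{K+d}{d}-\binom{K+d-2}{d}-1
\end{equation*}
is of order $K^{d-1}$ and equals $2K$ in the plane. Fix a basis $q_\alpha$ of $\mathcal H_K$, with $q_\alpha$ homogeneous of degree $k_\alpha$. The \emph{harmonic moments} and their Gram matrix are
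\begin{equation*}
 m_\alpha(p)\coloneqq\avg{q_\alpha(p)},\quad
 G_{\alpha\beta}(p)\coloneqq\avg{\nabla q_\alpha\cdot\nabla q_\beta}.
\end{equation*}
For a target $\Omega^*$, set $m_\alpha^*\coloneqq\int q_\alpha\,d\nu_{\Omega^*}$.

\subsection{Tools from potential theory}
Besides standard Schauder theory, we use four known results.

\emph{(F1) Harmonic approximation \cite{bagby}.} Let $Z\subset\R^d$ be compact with connected complement, and let $U\supset Z$ be open. There are $A>0$ and $\vartheta<1$ such that every bounded harmonic $f$ on $U$ is, for every $K$, uniformly within $A\vartheta^K\sup_U|f|$ on $Z$ of a harmonic polynomial of degree at most $K$. (The uniform boundedness principle makes $A$ independent of $f$.)

\emph{(F2) Novikov's theorem \cite[Ch.~2]{isakov}.} Two domains $D_R$ with $C^2$ radial functions coincide if every harmonic polynomial, including $1$, has the same integral over both. This condition is equivalent to equality of their exterior potentials.

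\emph{(F3) The obstacle problem \cite{friedman,levine}.} Let $\sigma\ge0$ be bounded with compact support. Among the continuous functions $v\ge0$ on $\R^d$ with $\Delta v\le1-\sigma$ in distributions, there is a smallest one. It is $C^1$, has compact support, and satisfies $\Delta v=(1-\sigma)1_{\{v>0\}}$. Near a point of $\partial\{v>0\}$ outside $\operatorname{supp}\sigma$ at which $\{v=0\}$ has positive density, $\partial\{v>0\}$ is an analytic hypersurface \cite{caffarelli,kn}.

\emph{(F4) Analytic boundary regularity \cite[Ch.~6]{morrey}.} Let $\Omega$ be bounded by the image of an $M$-embedding of $\Sph$. A mean-zero harmonic function on $\Omega$ with $M$-analytic Neumann data extends harmonically to $\Omega^c$, where it is bounded by $C$.

\subsection{Control objective}
The agents obey $\dot p_i=u_i$, share a clock, and know their own positions in a common frame. A motion has \emph{distortion} at most $L$ if, for all $i$, $j$, and $t$,
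\begin{equation*}
 \tfrac1L|p_i(0)-p_j(0)|\le|p_i(t)-p_j(t)|\le L|p_i(0)-p_j(0)|.
\end{equation*}
Bounded distortion keeps agents apart and keeps initially short communication links short.

\begin{prob}[Silhouette formation]\label{prob}
The swarm starts with
\begin{equation}\label{eq:start}
 W(\mu_{p(0)},\nu_{\Omega^\circ})\le h
\end{equation}
for an unknown domain $\Omega^\circ$ in a known class. Given a target $\Omega^*$ and an accuracy $\varepsilon$, reach $W(\mu_p,\nu_{\Omega^*})\le\varepsilon$ by regulating as few moments as possible, with distortion bounded independently of $N$ and $\varepsilon$.
\end{prob}

\section{Silhouette Control by Harmonic Moments}\label{sec:control}
This section assumes exact access to the swarm averages. We state the feedback, identify the shapes that its moment trajectory describes, and prove that the agents follow them.

\subsection{Scheduled harmonic feedback}
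Put $a\coloneqq\ee^{-t}$ and $b\coloneqq(1-\ee^{-dt})^{1/d}$, so that $a^d+b^d=1$. Wherever $G\succ0$, define
\begin{equation}\label{eq:law}
 \begin{aligned}
 u_i&\coloneqq\sum_\alpha\zeta_\alpha\nabla q_\alpha(p_i),\\
 (G\zeta)_\alpha&=-(k_\alpha+d)\big(m_\alpha-b^{k_\alpha}m_\alpha^*\big).
 \end{aligned}
\end{equation}
Order $k$ has gain $k+d$, and the weight $b^k$ switches its target on near time $d^{-1}\log k$. The law uses no information about $\Omega^\circ$ and sees $\Omega^*$ only through $m^*$. Since $\dot m=G\zeta$ and $\frac{d}{dt}b^{k+d}=(k+d)(b^k-b^{k+d})$,
\begin{equation}\label{eq:path}
 m_\alpha(t)=a^{k_\alpha+d}m_\alpha(0)+b^{k_\alpha+d}m_\alpha^*.
\end{equation}

\subsection{Planar example}
For $d=2$, write the positions as complex numbers $z_i$. The harmonic moments are $m_k=\avg{z^k}$, $1\le k\le K$, and
\begin{equation*}
 \dot m_k=-(k+2)\big(m_k-(1-\ee^{-2t})^{k/2}m_k^*\big).
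\end{equation*}
Let $\pi_j$ be the monic orthogonal polynomials of $\mu_p$. The velocity is a complex combination of $\overline{\pi_0(z)},\ldots,\overline{\pi_{K-1}(z)}$. Because $\dot m_k=k\,\avg{z^{k-1}\dot z}$, the term $\overline{\pi_{k-1}}$ does not affect $m_1,\ldots,m_{k-1}$. This is the triangular mechanism of \cite{chen}, restricted to powers of $z$. At $K=10$, it regulates $20$ of the $65$ moments.

\subsection{The moment trajectory is a path of shapes}
We parametrize the arc $a^d+b^d=1$ analytically by
\begin{equation}\label{eq:arc}
 (a,b)=\frac{(1-s,\,s)}{((1-s)^d+s^d)^{1/d}},\qquad0\le s\le1.
\end{equation}
Dilating a domain by $a$ multiplies the integral of a homogeneous polynomial of degree $k$ by $a^{k+d}$. Thus \eqref{eq:path} adds a shrinking copy of the initial shape to a growing copy of the target. The copies overlap, but the excess mass can be spread outward without changing any harmonic moment.

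\begin{lem}[Analytic interpolation]\label{lem:smash}
Let $A,B\in\mathcal S_M$ have equal volumes. There is an $M'$-deformation with $\Omega_0=A$, $\Omega_1=B$, and $aA\cup bB\subset\Omega_s$, such that every harmonic polynomial $q$ satisfies
\begin{equation}\label{eq:smash}
 \int_{\Omega_s}q=\int_{aA}q+\int_{bB}q.
\end{equation}
\end{lem}
\begin{pf}
\emph{Step 1: construction for fixed $0<s<1$.}
Apply (F3) to $\sigma\coloneqq1_{aA}+1_{bB}$ and put $\Omega_s\coloneqq\{v>0\}$. In $aA$, the function $v$ is superharmonic, and $\Delta v\le-1$ near the origin. Hence $v>0$ in $aA$. At a zero of $v$ on $\partial(aA)$ we would have $\nabla v=0$, contrary to Hopf's lemma. The same applies to $bB$, so $\operatorname{supp}\sigma\subset\Omega_s$ and $\Delta v=1_{\Omega_s}-\sigma$. Integrating against $q$ gives \eqref{eq:smash}.

Both $aA$ and $bB$ are star-shaped about every point $y$ of a small ball around the origin. For $0<\lambda<1$, the function $\tilde v(x)\coloneqq\lambda^{-2}v(y+\lambda(x-y))$ therefore satisfies
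\begin{equation*}
 \Delta\tilde v(x)\le1-\sigma(y+\lambda(x-y))\le1-\sigma(x).
\end{equation*}
Minimality gives $v\le\tilde v$, so $\Omega_s$ is star-shaped about the same ball. It is thus a Lipschitz domain. By (F3) its boundary is analytic, and $x\cdot\nv>0$ there. Hence $\Omega_s=D_{R_s}$ with $R_s$ analytic. It remains to prove uniform joint analyticity in $(s,\theta)$, including at the endpoints, where we set $\Omega_0\coloneqq A$ and $\Omega_1\coloneqq B$.

\emph{Step 2: an equation for $R_s$.}
Let $\mathcal E\coloneqq d+x\cdot\nabla$. This operator multiplies homogeneous polynomials of degree $k$ by $k+d$, so it is bijective on harmonic polynomials. The divergence theorem gives $\int_{\partial D}q\,x\cdot\nv=\int_D\mathcal Eq$.

By the Cauchy--Kovalevskaya theorem, there is a harmonic function $w_A$ near $\partial A$ with $w_A=0$ and $\partial_\nv w_A=-x\cdot\nv$ on $\partial A$. Take a cutoff $\chi$ equal to one near $\partial A$, and put $f_A\coloneqq-\Delta(\chi w_A)\in C_c^\infty(A)$. Green's formula gives $\int f_Aq=\int_A\mathcal Eq$ for harmonic $q$. The function $w_A$ exists and is bounded on a collar that is uniform over $\mathcal S_M$. For $A$ near a given domain we may therefore use one cutoff. Then $f_A$ is supported in a fixed compact set and, by normal families and uniqueness, depends continuously on $A$ in the supremum norm. Define $f_B$ likewise.

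With $-\Delta\Phi=\delta_0$, put
\begin{equation*}
 U(x)\coloneqq\int\big[a^d\Phi(x-ay)f_A(y)+b^d\Phi(x-by)f_B(y)\big]dy.
\end{equation*}
For every $s\in[0,1]$, $U$ is harmonic outside a compact subset of $\Omega_s$. For $R\in C^{2,1/2}(\Sph)$ near $R_s$, let $w$ be $U$ minus the harmonic extension to $D_R$ of $U|_{\partial D_R}$. Define
\begin{equation*}
 \mathcal T(R)\coloneqq(\partial_\nv w+x\cdot\nv)\big|_{x=R(\theta)\theta}\in C^{1,1/2}(\Sph).
\end{equation*}
Since $\mathcal E$ commutes with dilations, Green's formula gives
\begin{equation}\label{eq:green}
 \int_{\partial D_R}q\,\mathcal T(R)=\int_{D_R}\mathcal Eq-\int_{aA}\mathcal Eq-\int_{bB}\mathcal Eq
\end{equation}
for harmonic polynomials $q$. These are dense in $C(\partial D_R)$: solve the Dirichlet problem, dilate slightly, and apply (F1). By \eqref{eq:smash} and (F2), it follows that $\mathcal T(R)=0$ exactly when $R=R_s$.

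\emph{Step 3: the derivative is invertible.}
Consider a variation of $R_s$ with normal displacement $\eta$, and put $\beta\coloneqq x\cdot\nv>0$. The variation $\dot w$ of $w$ is harmonic, with boundary values $-\eta\,\partial_\nv w=\beta\eta$. The normal varies by $-\nabla_\tau\eta$, where $\nabla_\tau$ is the tangential gradient. Tangential displacements contribute nothing because $\mathcal T(R_s)=0$. Therefore
\begin{equation*}
 D\mathcal T[\eta]=\partial_\nv\dot w-x\cdot\nabla_\tau(\dot w/\beta)+(\partial_\nv^2w+1)\,\dot w/\beta.
\end{equation*}
This is a regular oblique derivative operator with smooth coefficients. It is Fredholm of index zero from $C^{2,1/2}$ to $C^{1,1/2}$ \cite[Sec.~6.7]{gt}. If $D\mathcal T[\eta]=0$, differentiating \eqref{eq:green} gives $\int_{\partial\Omega_s}\eta\,\mathcal Eq=0$ for all harmonic polynomials $q$, so $\eta=0$. Thus $D\mathcal T$ is an isomorphism.

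\emph{Step 4: joint analyticity.}
Fix a base point $(s,A,B)$. Regard $\lambda=(s,f_A,f_B)$ as a Banach-space parameter, with $f_A,f_B$ continuous and supported in the fixed compact sets above. Add a rotation $O$ near $I$ as a parameter by replacing $U$ with $U\circ O$. Near the base boundary, $U(Ox)$ is analytic in $(x,\lambda,O)$. Pulling the Dirichlet problem back by a diffeomorphism that is affine in $R$ shows that $\mathcal T$ is analytic in $(R,\lambda,O)$. The implicit function theorem gives a locally unique zero $R[\lambda,O]$, analytic in $(\lambda,O)$.

The function $R[\lambda,I]\circ O$ is also a zero. It is close in $C^{2,1/2}$ to the base radial function, because that function is smooth. Hence
\begin{equation*}
 R[\lambda,I](O\theta)=R[\lambda,O](\theta).
\end{equation*}
Since $O\mapsto O\theta$ is a submersion, $R[\lambda,I](\theta)$ is jointly analytic in $(s,\theta)$, with bounds that are uniform for $f_A,f_B$ near the base point. By \eqref{eq:green} and (F2), it equals $R_s$ whenever $\lambda$ comes from a nearby triple $(s,A,B)$. A finite cover of the compact set of admissible triples makes the bounds depend only on $d$ and $M$.

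Finally, $R_s\ge\max\{a,b\}/M\ge1/(2M)$, and \eqref{eq:smash} with $q=1$ shows that the volume is constant. Thus $F(s,\theta)\coloneqq R_s(\theta)\theta$ defines an $M'$-deformation.
\end{pf}

\subsection{Tracking a deformation uniformly in the order}
Fix an $M$-deformation and write $\nu_s\coloneqq\nu_{\Omega_s}$. A prime denotes $d/ds$. Define
\begin{equation*}
 |q|_s^2\coloneqq\int|\nabla q|^2d\nu_s,\qquad\Lambda\coloneqq K^{d+2}.
\end{equation*}
We first realize the deformation by a flow that harmonic polynomials approximate well.

\begin{lem}[Potential flow]\label{lem:flow}
There are $\rho,c_0>0$ and harmonic functions $\psi_s$ on $\Omega_s^{8\rho}$, bounded by $C$ and continuous in $s$, with the following properties.
\begin{itemize}
\item[(i)] The flow $X'=\nabla\psi_s(X)$ carries $\nu_0$ to $\nu_s$.
\item[(ii)] For all $s$ and $K$, there is $\psi_s^K\in\mathcal H_K$ such that the first and second derivatives of $\psi_s^K-\psi_s$ are at most $C\ee^{-c_0K}$ on $\Omega_s^\rho$.
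\item[(iii)] For $q\in\mathcal P_K$ and $\operatorname{dist}(x,\Omega_s)\le K^{-2}$,
\begin{equation}\label{eq:inverse}
 |\nabla q(x)|\le CK^d|q|_s,\quad|\nabla^2q(x)|\le C\Lambda|q|_s.
\end{equation}
\end{itemize}
\end{lem}
\begin{pf}
(i) The normal velocity of $\partial\Omega_s$ is uniformly analytic, and it has mean zero because the volume is constant. Let $\psi_s$ be the mean-zero harmonic function with these Neumann data. Fact (F4) gives the extension, and we take $8\rho$ smaller than the width of a uniform tubular neighborhood of the boundary. Continuity in $s$ follows from normal families and uniqueness. The field $\nabla\psi_s$ is divergence free and has the same normal velocity as the boundary, which proves (i).

(ii) Among all domains that occur in $M$-deformations, choose a finite $\rho$-net $D_1,\ldots,D_J$ for the Hausdorff distance. If $D_j$ is within $\rho$ of $\Omega_s$, then
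\begin{equation*}
 \Omega_s^{2\rho}\subset D_j^{3\rho}\subset D_j^{6\rho}\subset\Omega_s^{7\rho}.
\end{equation*}
The set $D_j^{3\rho}$ has connected complement by the Jordan--Brouwer theorem. Apply (F1) to this set and the interior of $D_j^{6\rho}$, and then use interior derivative estimates for harmonic functions.

(iii) The closure of $\Omega_s$ is a union of closed balls of radius $\rho$. On such a ball, a polynomial $f$ of degree at most $K$ satisfies $\sup|\nabla f|\le K^2\rho^{-1}\sup|f|$ \cite{kellogg}. Hence $|f|$ exceeds half its maximum on a set of volume at least $cK^{-2d}$, and $\sup|f|\le CK^d\|f\|_{L^2}$. Iterating the derivative bound in Taylor's formula shows that $\sup|f|$ grows by at most the factor $\ee^{1/\rho}$ when the radius grows by $K^{-2}$. Apply these facts to the partial derivatives of $q$.
\end{pf}

Let $\mathcal Q$ be either $\mathcal H_K$ or $\mathcal P_K$. Let $r_s$ be a $C^1$ path of linear functionals on $\mathcal Q$ with $r_0(q)=\avg{q(p(0))}$. Its \emph{lift} is the motion
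\begin{equation}\label{eq:lift}
 \begin{gathered}
 p_i'=\nabla\phi_s(p_i),\qquad\phi_s\in\mathcal Q,\\
 \avg{\nabla q\cdot\nabla\phi_s}=r_s'(q)\quad\text{for all }q\in\mathcal Q.
 \end{gathered}
\end{equation}
It is defined while the Gram matrix of $\mathcal Q$ is invertible, and it satisfies $\avg{q(p(s))}=r_s(q)$.

The next theorem is the main estimate. Because the moments are tracked, the displacement between the agents and the flow of Lemma~\ref{lem:flow} is almost orthogonal to every available velocity. The feedback correction may be much larger than this displacement, but it almost drops out of the energy balance.

\begin{thm}[Order-uniform tracking]\label{thm:track}
Put $e_s(q)\coloneqq r_s(q)-\int q\,d\nu_s$. Suppose that $K\ge C$, that $\ee^{-c_0K}\le\omega\le c\Lambda^{-2}$, that $W(\mu_{p(0)},\nu_0)\le\omega$, and that
\begin{equation}\label{eq:mismatch}
 |e_s(q)|+|e_s'(q)|\le\Lambda^{-1}\omega\,|q|_s
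\end{equation}
for all $q\in\mathcal Q$ and all $s$. Then the lift exists on $[0,1]$, its speeds $|p_i'|$ and its distortion are at most $C$, and
\begin{equation*}
 W(\mu_{p(s)},\nu_s)\le CK^{2d+2}\omega,\qquad0\le s\le1.
\end{equation*}
\end{thm}
\begin{pf}
Couple $P_0\sim\mu_{p(0)}$ and $X_0\sim\nu_0$ so that $|P_0-X_0|\le\omega$. Let $P$ move with its agent and let $X$ follow $\nabla\psi_s$. Put $\delta\coloneqq P-X$. We write $\mathbb E$, $\|\cdot\|$, and $\|\cdot\|_\infty$ for the expectation and the $L^2$ and $L^\infty$ norms under this coupling. Then
\begin{equation}\label{eq:e}
 e_s(q)=\mathbb E[q(P)-q(X)],\qquad\|\nabla q(X)\|=|q|_s.
\end{equation}
We work on the maximal initial interval on which
\begin{equation}\label{eq:boot}
 \|\delta\|_\infty<\tfrac12K^{-2},\qquad\|\delta\|<\Lambda^{-2}.
\end{equation}
Both inequalities hold at $s=0$ when $c$ is small.

\emph{Regularity.} By \eqref{eq:inverse} on the segment from $X$ to $P$,
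\begin{equation}\label{eq:gram}
 \|\nabla q(P)-\nabla q(X)\|\le C\Lambda\|\delta\|\,|q|_s\le\tfrac12|q|_s
\end{equation}
for large $K$. Thus $\frac12|q|_s\le\|\nabla q(P)\|\le\frac32|q|_s$. The Gram matrix stays uniformly positive definite, and the lift continues as long as \eqref{eq:boot} holds.

\emph{Size of the correction.} Put
\begin{equation*}
 g\coloneqq\phi_s-\psi_s^K\in\mathcal Q,\qquad w\coloneqq\nabla\psi_s^K(P)-\nabla\psi_s(X).
\end{equation*}
Lemma~\ref{lem:flow}(ii) gives
\begin{equation}\label{eq:delta}
 \delta'=\nabla g(P)+w,\qquad|w|\le C(|\delta|+\omega).
\end{equation}
Differentiate \eqref{eq:e} for fixed $q$, and then set $q=g$. Rearranging gives
\begin{equation*}
 \begin{aligned}
 \|\nabla g(P)\|^2&=e_s'(g)-\mathbb E[\nabla g(P)\cdot w]\\
 &\quad-\mathbb E\big[(\nabla g(P)-\nabla g(X))\cdot\nabla\psi_s(X)\big].
 \end{aligned}
\end{equation*}
By \eqref{eq:mismatch}, \eqref{eq:gram}, and \eqref{eq:delta},
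\begin{equation}\label{eq:g}
 |g|_s\le C(\Lambda\|\delta\|+\omega),\qquad\text{hence}\quad\Lambda|g|_s\le C.
\end{equation}

\emph{Energy estimate.} Expanding $g(X)$ about $P$ and using \eqref{eq:e} and \eqref{eq:inverse}, we obtain
\begin{equation*}
 \mathbb E[\delta\cdot\nabla g(P)]\le e_s(g)+C\Lambda|g|_s\|\delta\|^2.
\end{equation*}
By \eqref{eq:mismatch} and \eqref{eq:g}, the first term is at most $C(\omega\|\delta\|+\omega^2)$ and the second is at most $C\|\delta\|^2$. Together with \eqref{eq:delta}, this yields
\begin{equation*}
 (\|\delta\|^2)'\le C(\|\delta\|^2+\omega^2),
\end{equation*}
with $C$ independent of $K$. Gronwall's inequality gives $\|\delta\|\le C\omega$, so $|g|_s\le C\Lambda\omega$. Now \eqref{eq:inverse} and \eqref{eq:delta} give the pointwise bound $|\delta'|\le C|\delta|+CK^d\Lambda\omega$. Hence
\begin{equation*}
 \|\delta\|_\infty\le CK^{2d+2}\omega=CK^{-2}\Lambda^2\omega.
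\end{equation*}
When $\Lambda^2\omega$ is small enough, both bounds in \eqref{eq:boot} are improved by a factor of two. They therefore hold on $[0,1]$, which proves existence and the bound on $W$.

\emph{Speeds and distortion.} We have $|p_i'|\le C+CK^d|g|_s\le C$. If $|p_i-p_j|\le\frac12K^{-2}$, the segment between the two agents lies within $K^{-2}$ of $\Omega_s$, and
\begin{equation*}
 |\nabla g(p_i)-\nabla g(p_j)|\le C\Lambda|g|_s|p_i-p_j|.
\end{equation*}
For larger distances, the same bound follows from the first inequality in \eqref{eq:inverse}. The same two cases, with threshold $\rho/2$, show that $\nabla\psi_s^K$ is $C$-Lipschitz on the set of agents. By \eqref{eq:g}, $|p_i'-p_j'|\le C|p_i-p_j|$, so the distortion is at most $\ee^C$.
\end{pf}

\subsection{Convergence between star-shaped silhouettes}
\begin{thm}[Exponentially accurate formation]\label{thm:main}
Let $\Omega^\circ,\Omega^*\in\mathcal S_M$ have equal volumes, and let \eqref{eq:start} hold. If $K\ge C$ and $K^{4d+8}h\le c$, then the closed loop \eqref{eq:law} has a unique solution for all $t\ge0$, along which $G\succ0$. Moreover:
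\begin{itemize}
\item[(i)] each agent travels a distance at most $C$, and $|p_i(t)-p_i^\infty|\le C\ee^{-t}$ for a configuration with $m(p^\infty)=m^*$;
\item[(ii)] the distortion is at most $C$;
\item[(iii)] the limit satisfies
\begin{equation*}
 W(\mu_{p^\infty},\nu_{\Omega^*})\le C\big(K^{4d+6}h+\ee^{-cK}\big).
\end{equation*}
\end{itemize}
\end{thm}
\begin{pf}
Take the deformation of Lemma~\ref{lem:smash} from $\Omega^\circ$ to $\Omega^*$. On $\mathcal Q=\mathcal H_K$, with $a,b$ as in \eqref{eq:arc}, define
\begin{equation}\label{eq:r}
 r_s(q)\coloneqq a^d\,\avg{q(a\,p(0))}+b^d\!\int q(bx)\,d\nu_{\Omega^*}(x).
\end{equation}
Choose a coupling with $|P_0-X_0|\le h$. By \eqref{eq:smash},
\begin{equation*}
 e_s(q)=a^d\,\mathbb E[q(aP_0)-q(aX_0)].
\end{equation*}
Here $aX_0\in\Omega_s$ and $|aP_0-aX_0|\le h\le K^{-2}$. Differentiating the expectation in $a$ gives
\begin{equation*}
 \mathbb E[P_0\cdot\nabla q(aP_0)-X_0\cdot\nabla q(aX_0)].
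\end{equation*}
Since $|a'|\le C$, \eqref{eq:inverse} yields $|e_s(q)|+|e_s'(q)|\le C\Lambda h|q|_s$. Theorem~\ref{thm:track} therefore applies with $\omega\coloneqq C\Lambda^2h+\ee^{-c_0K}$; our assumptions on $K$ and $h$ make $\Lambda^2\omega$ small. The lift has bounded speeds and distortion. Its endpoint $p^\infty$ has moments $m^*$ and satisfies (iii).

Change the parameter by $a(s(t))=\ee^{-t}$. Then \eqref{eq:r} becomes \eqref{eq:path}, so the reparametrized lift solves \eqref{eq:law}. The solution is unique because the feedback is continuous in $t$ and locally Lipschitz in $p$ where $G\succ0$. Finally, $1-s=a/(a+b)\le\ee^{-t}$, and $|p_i'|\le C$ gives (i).
\end{pf}

\subsection{General ball-like silhouettes}
A centered ball has $m^*=0$ whatever its radius, so it is a convenient intermediate target. We reach it after unfolding the initial shape, and a fixed number of low-order moments suffices to choose the unfolding. Put $\kappa\coloneqq10d+14$.

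\begin{thm}[Formation without star-shapedness]\label{thm:general}
Let $\Omega^*\in\mathcal B_M$ and $K\ge C$. There is a staged controller, depending only on $d$, $M$, $K$, and $\Omega^*$, with the following property. If \eqref{eq:start} holds for some $\Omega^\circ\in\mathcal B_M$ of any volume, and $K^\kappa h\le c$, then the motion has distortion at most $C$ and ends at time $K+4$ with
\begin{equation*}
 m(p)=m^*,\qquad W(\mu_p,\nu_{\Omega^*})\le C\big(K^\kappa h+\ee^{-cK}\big).
\end{equation*}
Besides the $n_K$ harmonic moments and their Gram matrix, the controller reads at most $C$ moments, at two instants.
\end{thm}
\begin{pf}
\emph{Deformations to a ball.} For $\hat\Omega=F(\Ball)\in\mathcal B_M$, write $DF(0)=TO$ with $T\succ0$ and $O$ orthogonal. Put
\begin{equation}\label{eq:isotopy}
 F_s(x)\coloneqq sF(0)+\lambda_sT^{s-1}\,\frac{F(sx)-F(0)}{s},
\end{equation}
where $\lambda_s>0$ keeps the volume of $F_s(\Ball)$ equal to $|\hat\Omega|$. The quotient equals $\int_0^1DF(\tau sx)x\,d\tau$, so it is analytic at $s=0$, and it is uniformly bi-Lipschitz in $x$. Thus \eqref{eq:isotopy} is an $M'$-deformation from a centered ball to $\hat\Omega$.

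Run the flow of Lemma~\ref{lem:flow} backward. Its fields extend holomorphically to a uniform complex neighborhood. The resulting map $\Psi$ is therefore uniformly analytic and bi-Lipschitz on a uniform neighborhood of $\hat\Omega$, as are the intermediate flow maps. It preserves volume and sends $\hat\Omega$ to the ball.

\emph{A finite list of unfoldings.} Suppose that all moments of the uniform measures on $F_n(\Ball)\in\mathcal B_M$ converge to those of $\nu_{\hat\Omega}$. Every subsequential limit $F_\infty$ of the $M$-embeddings $F_n$ satisfies $F_\infty(\Ball)=\hat\Omega$, because moments determine a compactly supported measure. Hence $\Psi\circ F_\infty$ maps $\Sph$ diffeomorphically onto a centered sphere. For large $n$, the radial projection of $\Psi\circ F_n|_\Sph$ is then a diffeomorphism of $\Sph$ with uniformly analytic inverse. It follows that $\Psi(F_n(\Ball))\in\mathcal S_{M''}$.

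Consequently, each $\hat\Omega$ has an order $\ell$ and a tolerance $\gamma>0$ with the following property. If $\Omega\in\mathcal B_M$ has moments through order $\ell$ within $3\gamma$ of those of $\hat\Omega$, then $\Psi$ is defined on a uniform neighborhood of $\Omega$ and $\Psi(\Omega)\in\mathcal S_{M''}$. By compactness, finitely many of the corresponding open $\gamma$-neighborhoods cover $\mathcal B_M$. This gives a list $(\hat\Omega_j,\Psi_j,\ell_j,\gamma_j)$ that depends only on $d$ and $M$.

\emph{Stage 1: unfolding.} Choose the first $j$ for which the moments of the swarm through order $\ell_j$ are within $2\gamma_j$ of those of $\hat\Omega_j$. For small $h$, such an index exists, and $\Omega^\circ$ is then within $3\gamma_j$ of $\hat\Omega_j$. The agents follow the flow that defines $\Psi_j$ for unit time. They end within $Ch$ of the uniform measure on $\Psi_j(\Omega^\circ)\in\mathcal S_{M''}$.

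\emph{Stage 2: rounding.} Reset the clock and apply \eqref{eq:law} with $m^*=0$ for time $K$. By Theorem~\ref{thm:main}, the swarm ends within
\begin{equation*}
 h_1\coloneqq C\big(K^{4d+6}h+\ee^{-cK}\big)
\end{equation*}
of the uniform measure on a centered ball. We may assume $h_1\ge\ee^{-c_0K}$ for the deformations used below.

\emph{Stage 3: scaling.} Let $B^*$ be the centered ball of volume $|\Omega^*|$. In unit time, dilate the swarm so that $\avg{|p|^2}=\int|x|^2d\nu_{B^*}$. The factor is within $Ch_1$ of the ratio of the two radii. Hence the swarm ends within $Ch_1$ of $\nu_{B^*}$.

\emph{Stage 4: shaping.} First lift the straight segment from the current harmonic moments to those of $B^*$. For the constant deformation $\Omega_s=B^*$, \eqref{eq:inverse} gives $|e_s(q)|+|e_s'(q)|\le CK^dh_1|q|_s$. Theorem~\ref{thm:track} applies with $\omega=CK^{2d+2}h_1$ and leaves an error at most $CK^{4d+4}h_1$. Then lift the exact moments of the deformation \eqref{eq:isotopy} from $B^*$ to $\Omega^*$. Now $e_s=0$, and Theorem~\ref{thm:track} applies with $\omega=CK^{4d+4}h_1$. Both applications need only that $K^{6d+8}h_1$ be small, which the hypotheses ensure.

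The final error is at most $CK^{6d+6}h_1$, and the final moments are exact. Each stage has bounded distortion, and so does their composition.
\end{pf}

\begin{cor}[Logarithmically many moments]\label{cor:log}
Let $\varepsilon$ be small and $K=\lceil C\log(1/\varepsilon)\rceil$. If $h\le c\,\varepsilon K^{-\kappa}$, the controllers of Theorems~\ref{thm:main} and \ref{thm:general} solve Problem~\ref{prob} in their respective settings with $O(\log^{d-1}(1/\varepsilon))$ regulated moments. If the initial positions are independent and uniform in $\Omega^\circ$, then, with probability tending to one, $O(\log^{d-1}N)$ regulated moments give accuracy
\begin{equation*}
 \varepsilon=CN^{-1/d}(\log N)^{\kappa+1}.
\end{equation*}
\end{cor}
\begin{pf}
The first statement follows by substitution. For the second, \cite{trillos} shows that \eqref{eq:start} holds with $h=N^{-1/d}\log N$, with probability tending to one, on any bounded connected Lipschitz domain.
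\end{pf}

\begin{rem}[The full moment specification]
Stage~4 works unchanged with $\mathcal Q=\mathcal P_K$. The swarm then ends with \emph{all} moments through order $K$ equal to those of the silhouette, and with the same bounds on error and distortion. It thus reaches the moment-similarity class of \cite{chen} from a distant shape, at a member of that class which also reproduces the picture.
\end{rem}

\section{Distributed Moment Control}\label{sec:distributed}
The matrix $G$ in \eqref{eq:law} depends on the moments through order $2K-2$, which amount to $O(K^d)$ numbers. We now approximate the motion of Theorem~\ref{thm:main} without $G$, so that a message contains only $n_K$ scalars.

Let the agents communicate over a fixed connected undirected graph with neighbor sets $\mathcal N_i$, and use $s\in[0,1]$ as time. Agent $i$ remembers its starting point and forms
\begin{equation*}
 (y_i)_\alpha\coloneqq q_\alpha(p_i)-a^{k_\alpha+d}q_\alpha(p_i(0))-b^{k_\alpha+d}m_\alpha^*.
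\end{equation*}
The average of these vectors is $m(p)-r_s$, where $(r_s)_\alpha\coloneqq r_s(q_\alpha)$ is given by \eqref{eq:r}. Following the estimate-and-control architecture of \cite{yang,chen}, each agent broadcasts $\hat y_i\coloneqq y_i-\xi_i$ and applies
\begin{equation}\label{eq:dist}
 \begin{aligned}
 \tau\xi_i'&=\sum_{j\in\mathcal N_i}(\hat y_i-\hat y_j),\qquad\xi_i(0)=0,\\
 p_i'&=-\gamma\sum_\alpha(\hat y_i)_\alpha\nabla q_\alpha(p_i).
 \end{aligned}
\end{equation}

\begin{prop}[Distributed approximation]\label{prop:dist}
Fix an initial configuration that satisfies the hypotheses of Theorem~\ref{thm:main}, and a tolerance $\eta>0$. For every sufficiently large $\gamma$, there is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, the solution of \eqref{eq:dist} exists on $[0,1]$ and every agent stays within $\eta$ of the lift of \eqref{eq:r}. In particular, the final configuration satisfies Theorem~\ref{thm:main}(iii) with an additional error $\eta$.
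\end{prop}
\begin{pf}
First replace each $\hat y_i$ by the exact average, and put $\zeta\coloneqq-\gamma(m(p)-r_s)$. Then
\begin{equation}\label{eq:highgain}
 p_i'=\sum_\alpha\zeta_\alpha\nabla q_\alpha(p_i),\qquad\gamma^{-1}\zeta'=r_s'-G(p)\zeta.
\end{equation}
The reduced system for $\gamma^{-1}=0$ is \eqref{eq:lift}. Near its compact trajectory, $G$ is uniformly positive definite, so the linear boundary-layer system is uniformly exponentially stable. By Tikhonov's theorem \cite[Thm.~11.1]{khalil}, the positions in \eqref{eq:highgain} exist on $[0,1]$ and stay within $\eta/2$ of the lift when $\gamma$ is large.

Fix such a $\gamma$. In \eqref{eq:dist}, $\sum_i\xi_i$ remains zero. On this subspace, the graph Laplacian is positive definite. The fast system is therefore linear and exponentially stable, and its equilibrium is $\hat y_i=m(p)-r_s$. The reduced system for $\tau=0$ is \eqref{eq:highgain}, and a second application of Tikhonov's theorem completes the proof.
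\end{pf}

The thresholds for $\gamma$ and $\tau$ may depend on $N$, $K$, the graph, and the initial configuration. Proposition~\ref{prop:dist} reduces the message size, but it still requires time-scale separation.

\section{Limits of Moment-Based Shaping}\label{sec:limits}

\subsection{The number of moments is optimal}
The following bound applies to every continuous description of the target, whether polynomial or not. It uses the Borsuk--Ulam argument from the theory of nonlinear widths \cite{devore}.

\begin{thm}[Lower bound]\label{thm:lower}
Let $n\ge1$, and let $Y$ assign a vector in $\R^n$ to each domain of volume $|\Ball|$ in $\mathcal S_M$, continuously in the radial function. Then two such domains $A,B$ satisfy $Y(A)=Y(B)$ and
\begin{equation*}
 W(\nu_A,\nu_B)\ge\exp\big(-Cn^{1/(d-1)}\big).
\end{equation*}
Consequently, a deterministic controller that receives the target only through $Y$, and forms every such target to a small accuracy $\varepsilon$ from a given initial configuration, needs $n\ge c\log^{d-1}(1/\varepsilon)$.
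\end{thm}
\begin{pf}
Let $\ell$ be the least order with $n_\ell>n$, so that $\ell\le Cn^{1/(d-1)}$. Consider the $f\in\mathcal H_\ell$ with $\max_\Sph|f|=\eta$. Such an $f$ is bounded by $\eta$ on $\Ball$. By the standard growth bound for polynomials, it is bounded by $C^\ell\eta$ on the complex $\frac12$-neighborhood of $\Sph$. Take $\eta\coloneqq C^{-\ell}/2$. Then $R_f\coloneqq(1+f)^{1/d}$ defines a domain in $\mathcal S_2\subset\mathcal S_M$. Its volume is $|\Ball|$, because $f$ has mean zero on $\Sph$.

These $f$ form a symmetric topological sphere of dimension at least $n$. The Borsuk--Ulam theorem gives an $f$ for which $A\coloneqq D_{R_f}$ and $B\coloneqq D_{R_{-f}}$ satisfy $Y(A)=Y(B)$. Changing the sign if necessary, choose $\theta$ with $f(\theta)=\eta$. The function $|x|/R_{-f}(x/|x|)$ is $C$-Lipschitz, is at most one on $B$, and is at least $1+c\eta$ at $R_f(\theta)\theta\in\partial A$. Hence $W(\nu_A,\nu_B)\ge c\eta$.

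The controller produces the same motion for both targets, so $2\varepsilon\ge W(\nu_A,\nu_B)$.
\end{pf}

The law \eqref{eq:law} receives only $Y=m^*$. For star-shaped analytic targets of fixed volume and sufficiently fine swarms, the necessary and sufficient number of descriptors is therefore $\Theta(\log^{d-1}(1/\varepsilon))$.

\subsection{The moment values alone do not suffice}
The exponential accuracy comes from the way the swarm moves. Even the full set of moments does not enforce it.

\begin{prop}[Resolution of the specification]\label{prop:weak}
Let $\Omega^*\in\mathcal S_M\cup\mathcal B_M$ and $K\ge1$. For every sufficiently large $N$, some configuration has the same moments through order $K$ as $\nu_{\Omega^*}$ and satisfies $W(\mu_p,\nu_{\Omega^*})\ge c/K$.
\end{prop}
\begin{pf}
By Tchakaloff's theorem \cite{bayer}, a probability measure $\sigma$ with at most $\binom{K+d}{d}$ atoms has these moments. So does $\bar\mu\coloneqq(\sigma+\nu_{\Omega^*})/2$. The balls of radius $W(\bar\mu,\nu_{\Omega^*})$ around the atoms must cover half the volume of $\Omega^*$, so this radius is at least $c/K$.

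Choose uniformly bounded configurations with $\mu_p\to\bar\mu$ weakly as $N\to\infty$. The Gram matrix of the gradients of $\mathcal P_K$ under $\bar\mu$ is positive definite. By the implicit function theorem, a correction $p_i\mapsto p_i+\nabla\phi(p_i)$, with $\phi\in\mathcal P_K$ tending to zero, makes the moments exact. The claim follows because $W$ is weakly lower semicontinuous.
\end{pf}

\subsection{A common decay rate tears the swarm}
An unregularized Gauss--Newton law makes all moment errors decay at the same rate, so the moments follow a straight segment. No choice of velocities can follow that segment with distortion bounded uniformly in the order.

\begin{prop}[Failure of equal rates]\label{prop:equal}
Let $\Omega^\circ\ne\Omega^*$ in $\mathcal S_M$ have equal volumes. Consider a sequence of motions that satisfy \eqref{eq:start} with $h\to0$. Suppose that the vector of all moments through order $K$ traverses the segment from its initial value to that of $\nu_{\Omega^*}$, and that $K\to\infty$. Then the distortions tend to infinity.
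\end{prop}
\begin{pf}
Suppose that a subsequence has distortion at most $L$, and fix $0<\lambda<1$. Stop each motion at the fraction $\lambda$ of its segment. Extend the map from initial to current positions to an $L$-Lipschitz map of $\R^d$ by Kirszbraun's theorem. The centroids are bounded, so a further subsequence converges locally uniformly to an $L$-Lipschitz map $T$. Comparing moments shows that $T$ carries $\nu_{\Omega^\circ}$ to $(1-\lambda)\nu_{\Omega^\circ}+\lambda\nu_{\Omega^*}$.

Choose $y\in\Omega^*\setminus\overline{\Omega^\circ}$ and $x\in\overline{\Omega^\circ}$ with $T(x)=y$. The ball of radius $r/L$ about $x$ is mapped into the ball of radius $r$ about $y$. For small $r$, at least a third of the first ball lies in $\Omega^\circ$. Comparing masses gives $L^{-d}/3\le\lambda$, which is false for small $\lambda$.
\end{pf}

\section{Conclusion}\label{sec:conclusion}
For a nearly uniform swarm on an analytic star-shaped or ball-like patch, harmonic moment feedback forms a silhouette of the same class with an error that decays exponentially in the order, down to the initial discretization error times logarithmic factors. Incompressibility maintains the density, and the gains $k+d$ and their activation schedule keep the moments on a path of smooth shapes. The agents follow that path with distortion independent of the order and of their number. In the plane, $O(\log N)$ regulated moments bring a uniformly sampled swarm to within a polylogarithmic factor of the best possible resolution, and this count is optimal for star-shaped targets.

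The theorems do not cover initial patches with corners or unknown nonuniform density, or silhouettes with holes or several components. We have not optimized the powers of $K$, and we make no numerical claim for swarms of a few hundred agents. Extending the analysis to these cases, and bounding the communication rate that the distributed law needs, remain open.

\end{document}
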